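\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\sA}{\mathcal A}
\newcommand{\sM}{\mathcal M}
\newcommand{\sP}{\mathcal P}
\newcommand{\sU}{\mathcal U}
\newcommand{\eps}{\varepsilon}

\title{A short proof of the Feng--Hobson theorem\\ on contests with random initial law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Seel--Strack contest, players stop privately observed Brownian motions, absorbed at zero, and the highest stopped value takes the prize. Feng and Hobson [\textit{Ann. Appl. Probab.} \textbf{26} (2016) 186--215] treated two players whose starting values are independent with a common integrable law $\mu$ on $[0,\infty)$, a tie being worth less than a win. They showed that there is exactly one symmetric equilibrium law, and they characterised it. It dominates $\mu$ in convex order and has the same mass at zero, and its distribution function is concave, and is linear wherever the convex order constraint is slack.

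We give a short proof of these results under the same hypotheses. The equilibrium conditions reduce to linear inequalities for a concave distribution function, which are solved by a separating hyperplane argument. Uniqueness follows from one integration by parts, and necessity of the conditions from one concave envelope.
\end{abstract}

\section{Introduction}

In the contest of \citet{SS}, each player watches her own Brownian motion, which is absorbed at zero, and decides when to stop it. Only the ranking of the stopped values matters. With two players, no drift and a common starting point $x>0$, the equilibrium is to stop with the uniform law on $[0,2x]$. The same law appears in the investment game of \citet{BC}. Later work on the contest has dealt with general diffusions [\citet{FH15}], the design of prizes [\citet{NZ}] and submission fees [\citet{W21}].

\citet{FH} let the two starting values be independent samples from an arbitrary integrable law $\mu$ on $[0,\infty)$. They characterised the symmetric equilibrium laws (Theorem~\ref{thm:char} below) and proved that there is exactly one (Theorem~\ref{thm:one}). Our purpose is to give a simpler proof of both theorems. As in their paper, $\mu$ may have atoms and unbounded support, and a tie may pay any fraction $\theta\in[0,1)$ of the prize.

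The original proof, which is the only one we know of, has three long parts. For existence, an algorithm produces the equilibrium when $\mu$ has finite support. A case analysis of the effect of adding an atom then gives the uniform integrability needed to pass to a limit. For uniqueness, two solutions are shown to generate an infinite sequence of crossings with growing differences of slope. For necessity, a profitable deviation is built for each of five ways in which the characterising conditions can fail.

We replace all three parts. The starting point is that an attainable law with a concave distribution function satisfies the characterising conditions as soon as one particular deviation, stopping immediately, is unprofitable (Proposition~\ref{prop:key}). When ties are shared equally, this is a \emph{linear} condition on the law. Existence therefore becomes the solvability of a system of linear inequalities, and needs neither an algorithm nor a uniform integrability estimate. Necessity reduces to proving concavity. The identity behind the proposition also shows that the put functions of two solutions are tangent wherever they meet, and uniqueness follows at once. Besides elementary integration and convexity, we use only the separation of convex sets in $\R^d$ and Helly's selection theorem. Unlike the original, our existence proof does not compute the equilibrium for finitely supported $\mu$.

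Several ingredients are borrowed. The measure $\eta_\nu$ below is the Lagrange multiplier of \citet{FH}, and our proof of sufficiency is a condensed form of theirs. They also use Helly's theorem. Concave envelopes are classical in optimal stopping [\citet{DY}] and in persuasion [\citet{KG}], and \citet{KKR} apply persuasion methods to risk taking in contests. Turning the normal of a separating hyperplane into a strategy is the idea behind the classical treatment of symmetric matrix games and skew-symmetric inequalities [see \citet{T}]. Adding two optimality conditions, as we do for uniqueness, is standard for variational inequalities [\citet{KS}].

The closest related work concerns the mirror-image game, in which players choose laws \emph{below} a given prior in convex order. For priors with a regular density, \citet{HKB} obtain a unique symmetric equilibrium with an analogous structure, using the duality of \citet{DM}; see also \citet{Ding}. \citet{W26} obtains symmetric equilibria for a broad class of games over laws on $[0,1]$ from the results of \citet{Reny} on discontinuous games. We do not use any of these results.

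Section~\ref{sec:model} sets up the game and Section~\ref{sec:main} states the theorems. Section~\ref{sec:suff} contains the basic identity and the proof of sufficiency. Existence and uniqueness occupy Sections~\ref{sec:exist} and~\ref{sec:unique}, and necessity is proved in the Appendix.

\section{The model}\label{sec:model}

We keep the notation of \citet{FH}. Write $\sM$ for the finite measures $\pi$ on $\R^+=[0,\infty)$ whose first moment $\overline\pi$ is finite, and $\sP$ for the probability measures in $\sM$. The distribution, put and call functions of $\pi$ are
\[
F_\pi(z)=\pi([0,z]),\qquad
P_\pi(z)=\int(z-x)^+\pi(dx)=\int_0^zF_\pi(x)\,dx,\qquad
C_\pi(z)=\int(x-z)^+\pi(dx).
\]
By a \emph{law} we mean a probability measure on $\R^+$. For laws $\pi$ and $\mu$,
\begin{equation}\label{eq:min}
P_\pi(z)-P_\mu(z)=\int(x\wedge z)\,\mu(dx)-\int(x\wedge z)\,\pi(dx).
\end{equation}
If $\pi,\mu\in\sP$, this tends to $\overline\mu-\overline\pi$ as $z\to\infty$. If also $\overline\pi=\overline\mu$, then $P_\pi-P_\mu=C_\pi-C_\mu$.

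Two players observe independent Brownian motions, absorbed at zero, with initial law $\mu\in\sP$. Each stops her own process without seeing the other. The higher value earns $1$ and the lower earns $0$. In a tie both players earn $\theta\in[0,1)$.

\begin{definition}
A law $\pi$ is \emph{admissible} if $P_\pi\ge P_\mu$ on $\R^+$.
\end{definition}

Feng and Hobson call such laws weakly admissible. They are the laws that can be reached by stopping [\citet{Rost}], and the theorems concern the game in which they are the strategies. Letting $z\to\infty$ in \eqref{eq:min}, and taking right derivatives at $z=0$, we see that an admissible law satisfies
\[
\overline\pi\le\overline\mu\qquad\text{and}\qquad F_\pi(0)\ge F_\mu(0).
\]
Against an opponent who uses the law $\nu$, the reward for stopping at $x$ is
\[
u_\nu(x)=\nu([0,x))+\theta\,\nu(\{x\}).
\]

\begin{definition}
The pair $(\nu,\nu)$ is a \emph{symmetric Nash equilibrium} if $\nu$ is admissible and $\int u_\nu\,d\pi\le\int u_\nu\,d\nu$ for every admissible $\pi$.
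\end{definition}

\section{Main results and an example}\label{sec:main}

The following definition and both theorems are due to \citet{FH}.

\begin{definition}\label{def:A}
For $\mu\in\sM$, a measure $\nu\in\sM$ belongs to $\sA^*_\mu$ when:
\begin{enumerate}
\item[(i)] $\nu$ has the same total mass, mass at zero and first moment as $\mu$, it has no atoms in $(0,\infty)$, and $C_\nu\ge C_\mu$ on $\R^+$;
\item[(ii)] $F_\nu$ is concave on $\R^+$;
\item[(iii)] $F_\nu$ is linear (that is, affine) on every interval on which $C_\nu>C_\mu$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:char}
Let $\mu\in\sP$ and $\theta\in[0,1)$. The symmetric Nash equilibria are exactly the pairs $(\nu,\nu)$ with $\nu\in\sA^*_\mu$.
\end{theorem}

\begin{theorem}\label{thm:one}
For every $\mu\in\sM$, the set $\sA^*_\mu$ has exactly one element. Hence, for $\mu\in\sP$ and $\theta\in[0,1)$, the contest has exactly one symmetric Nash equilibrium.
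\end{theorem}

Uniqueness here is uniqueness of the stopped law, not of the stopping rule.

\begin{example}
Let $\mu=\frac12\delta_1+\frac12\delta_c$ with $c\ge3$, and let $\nu=\frac12\sU[0,2]+\frac12\sU[2,2c-2]$, where $\sU$ denotes a uniform law. Each atom has been spread about its own position, so (i) holds. The density of $\nu$ is nonincreasing and can drop only at $2$ and $2c-2$, where $C_\nu=C_\mu$. Thus $\nu$ is the equilibrium law. Note that $\int F_\nu\,d\mu=\frac12(\frac14+\frac34)=\frac12$, so that against $\nu$ it is just as good to stop immediately. We will see that, among admissible laws with concave distribution functions, this indifference singles out the equilibrium.
\end{example}

\section{Sufficiency}\label{sec:suff}

Call a law $\nu$ \emph{concave} if $F_\nu$ is concave on $\R^+$. Such a law consists of a possible atom at zero and a nonincreasing, right-continuous density $f_\nu$ on $(0,\infty)$ which vanishes at infinity. Hence
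\[
f_\nu(x)=\eta_\nu((x,\infty)),\qquad x>0,
\]
for a $\sigma$-finite measure $\eta_\nu$ on $(0,\infty)$. The function $F_\nu$ is linear on an open interval exactly when that interval is $\eta_\nu$-null. For any laws $\pi,\chi$ and any $a\in(0,\infty]$, Fubini's theorem gives the basic identity
\begin{equation}\label{eq:parts}
\int_0^a(F_\pi-F_\chi)f_\nu\,dx=\int(P_\pi-P_\chi)(z\wedge a)\,\eta_\nu(dz).
\end{equation}
The double integral converges absolutely because $|F_\pi-F_\chi|\le1$ and $\int_0^\infty f_\nu\,dx\le1$.

\begin{proposition}\label{prop:key}
Let $\mu\in\sP$ and $\theta\in[0,1)$, and let $\nu$ be concave and admissible. Then:
\begin{enumerate}
\item[(a)] $\int u_\nu\,d\pi\le\int u_\nu\,d\mu$ for every admissible $\pi$;
\item[(b)] $\nu\in\sA^*_\mu$ if and only if $\int u_\nu\,d\mu\le\int u_\nu\,d\nu$.
\end{enumerate}
\end{proposition}

\begin{proof}
Conditioning on the opponent's value, we have for any law $\pi$
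\[
\int u_\nu\,d\pi=1-\int_0^\infty F_\pi f_\nu\,dx-(1-\theta)F_\nu(0)F_\pi(0).
\]
So, by \eqref{eq:parts} with $a=\infty$,
\[
\int u_\nu\,d\mu-\int u_\nu\,d\pi
=\int(P_\pi-P_\mu)\,d\eta_\nu+(1-\theta)F_\nu(0)\bigl(F_\pi(0)-F_\mu(0)\bigr).
\]
If $\pi$ is admissible, both terms on the right are nonnegative. This proves (a).

Now take $\pi=\nu$. Since $F_\nu(0)\ge F_\mu(0)\ge0$, the inequality in (b) is equivalent to
\begin{equation}\label{eq:slack}
\eta_\nu(\{P_\nu>P_\mu\})=0\qquad\text{and}\qquad F_\nu(0)=F_\mu(0).
\end{equation}
The first condition says that $F_\nu$ is linear on each component of the open set $\{P_\nu>P_\mu\}$. Therefore $\nu\in\sA^*_\mu$ if and only if \eqref{eq:slack} holds and $\overline\nu=\overline\mu$. It remains to show that \eqref{eq:slack} implies $\overline\nu=\overline\mu$.

Suppose that \eqref{eq:slack} holds and $\overline\nu<\overline\mu$. The nonnegative function $P_\nu-P_\mu$ has a positive limit, so it has a largest zero $a\ge0$. Then $F_\nu$ is linear on $(a,\infty)$, and hence equals $1$ on $[a,\infty)$. Moreover $F_\nu(a)\le F_\mu(a)$. For $a=0$ this is part of \eqref{eq:slack}. For $a>0$ it holds because the left derivative of $P_\nu-P_\mu$ at the minimum point $a$ is $F_\nu(a)-F_\mu(a-)\le0$. Thus $F_\mu=F_\nu=1$ on $[a,\infty)$, and $P_\nu-P_\mu$ vanishes there. This contradicts the choice of $a$.
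\end{proof}

\begin{proof}[Proof of sufficiency in Theorem~\ref{thm:char}]
Any $\nu\in\sA^*_\mu$ is concave and admissible. By Proposition~\ref{prop:key}, $\int u_\nu\,d\pi\le\int u_\nu\,d\mu\le\int u_\nu\,d\nu$ for every admissible $\pi$.
\end{proof}

\section{Existence of an equilibrium}\label{sec:exist}

In proving that $\sA^*_\mu$ has exactly one element we may assume, here and in Section~\ref{sec:unique}, that
\[
\mu\in\sP\qquad\text{and}\qquad\mu(\{0\})=0.
\]
Indeed, if $\mu((0,\infty))=0$ then $\sA^*_\mu=\{\mu\}$. Otherwise $\mu=p\delta_0+c\mu'$, where $c>0$ and $\mu'\in\sP$ has no atom at zero. By Definition~\ref{def:A}, the map $\nu'\mapsto p\delta_0+c\nu'$ is then a bijection from $\sA^*_{\mu'}$ to $\sA^*_\mu$.

The set $\sA^*_\mu$ does not depend on $\theta$, so we are free to apply Proposition~\ref{prop:key}(b) with $\theta=\frac12$. Then $\int u_\nu\,d\nu=\frac12$ for every law $\nu$, by symmetry. If $\nu$ is concave, then also $u_\nu=F_\nu$ on $(0,\infty)$. Hence $\sA^*_\mu$ is the set of concave laws $\nu$ which satisfy the linear inequalities
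\begin{equation}\label{eq:linear}
\int F_\nu\,d\mu-\tfrac12\le0,\qquad\quad P_\mu(z)-P_\nu(z)\le0\quad\text{for all }z>0.
\end{equation}
We first solve finitely many of them approximately.

\begin{lemma}\label{lem:sep}
Given $z_1,\dots,z_n>0$ and $\eps>0$, there is a concave law $\nu$ for which every coordinate of
\[
\Phi(\nu)=\Bigl(\int F_\nu\,d\mu-\tfrac12,\ P_\mu(z_1)-P_\nu(z_1),\ \dots,\ P_\mu(z_n)-P_\nu(z_n)\Bigr)
\]
is less than $\eps$.
\end{lemma}

\begin{proof}
The concave laws form a convex set and $\Phi$ is affine, so its image $K\subset\R^{n+1}$ is convex. Suppose that $K$ is disjoint from $O=(-\infty,\eps)^{n+1}$. By the separation theorem, there is a nonzero vector $\lambda=(\lambda_0,\dots,\lambda_n)$ such that $\lambda\cdot v\ge\lambda\cdot w$ for all $v\in K$ and $w\in O$. Each coordinate of $w$ can be sent to $-\infty$, so every $\lambda_i\ge0$. Normalising so that $\sum_i\lambda_i=1$, we obtain
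\begin{equation}\label{eq:sep}
\lambda\cdot\Phi(\nu)\ge\eps\qquad\text{for every concave law }\nu.
\end{equation}

We use $\lambda$ itself to build a law which violates \eqref{eq:sep}. Put $g(x)=\sum_{i=1}^n\lambda_i(x\wedge z_i)$, and for $\delta>0$ define $\nu$ by
\[
F_\nu(x)=\min\Bigl\{1,\ \frac{g(x)+\delta x}{\lambda_0+\delta}\Bigr\},\qquad x\ge0.
\]
This is a concave law without atoms, so $\int F_\nu\,d\nu=\frac12$. Together with \eqref{eq:min}, this gives
\[
\lambda\cdot\Phi(\nu)=\int(\lambda_0F_\nu-g)\,d\mu-\int(\lambda_0F_\nu-g)\,d\nu .
\]
By construction $\lambda_0F_\nu(x)-g(x)\le\delta(x-F_\nu(x))$ for all $x$, with equality on the support of $\nu$. The first integral is therefore at most $\delta\overline\mu$, and the second is at least $-\delta$. So $\lambda\cdot\Phi(\nu)\le\delta(\overline\mu+1)$, which contradicts \eqref{eq:sep} when $\delta$ is small.
\end{proof}

\begin{proposition}\label{prop:exist}
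The set $\sA^*_\mu$ has at least one element.
\end{proposition}

\begin{proof}
List the positive rationals as $z_1,z_2,\dots$, and let $\nu_n$ be given by Lemma~\ref{lem:sep} for $z_1,\dots,z_n$ and $\eps=1/n$. By Helly's theorem, a uniformly bounded sequence of nondecreasing functions has a pointwise convergent subsequence. So along a subsequence $F_{\nu_n}\to F$ on $(0,\infty)$. The limit takes values in $[0,1]$ and is nondecreasing and concave, hence continuous. Set $F(0)=F(0+)$.

Since $\mu(\{0\})=0$, bounded convergence gives
\[
\int F\,d\mu\le\tfrac12\qquad\text{and}\qquad\int_0^zF(x)\,dx\ge P_\mu(z).
\]
The second inequality holds for rational $z>0$, and then for all $z>0$ by continuity. Dividing it by $z$ and letting $z\to\infty$ shows that $F(\infty)=1$. Thus $F$ is the distribution function of a concave law which satisfies \eqref{eq:linear}.
\end{proof}

\begin{remark}
We did not have to check that the limit has mean $\overline\mu$, or that it has no atom at zero. Proposition~\ref{prop:key}(b) supplies both facts. This is why no uniform integrability estimate is needed.
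\end{remark}

\section{Uniqueness of the equilibrium}\label{sec:unique}

\begin{proposition}\label{prop:unique}
The set $\sA^*_\mu$ has at most one element.
\end{proposition}

\begin{proof}
Let $\nu,\sigma\in\sA^*_\mu$ and put $D=P_\nu-P_\sigma$. Then $D'=F_\nu-F_\sigma$ is absolutely continuous, with derivative $f_\nu-f_\sigma$, and $D(0)=D'(0)=D'(\infty)=0$. By \eqref{eq:slack}, we have $P_\nu=P_\mu\le P_\sigma$ outside an $\eta_\nu$-null set. Hence $D\le0$ holds $\eta_\nu$-almost everywhere, and likewise $D\ge0$ holds $\eta_\sigma$-almost everywhere. If $a>0$ and $D(a)=0$, then \eqref{eq:parts} gives
\[
\tfrac12D'(a)^2=\int_0^aD'(x)\bigl(f_\nu(x)-f_\sigma(x)\bigr)\,dx
=\int D(z\wedge a)\,\eta_\nu(dz)-\int D(z\wedge a)\,\eta_\sigma(dz)\le0 .
\]
So $D'$ vanishes at every zero of $D$.

Suppose that $\{D>0\}$ has a component $(a,b)$, where $0\le a<b\le\infty$. On this interval $P_\nu>P_\sigma\ge P_\mu$, so $F_\nu$ is linear and $D'=F_\nu-F_\sigma$ is convex. As $D'$ tends to zero at both ends, $D'\le0$ on $(a,b)$. This is impossible, because $D(a)=0$ and $D>0$ on $(a,b)$. Hence $D\le0$. Exchanging $\nu$ and $\sigma$ gives $D=0$, and so $\nu=\sigma$.
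\end{proof}

Propositions~\ref{prop:exist} and~\ref{prop:unique} prove the first assertion of Theorem~\ref{thm:one}. The second follows from Theorem~\ref{thm:char}, whose proof we now complete.

\section*{Appendix: Necessity of the conditions}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:char}]
Let $\mu\in\sP$ and $\theta\in[0,1)$ be arbitrary, and let $(\nu,\nu)$ be a symmetric Nash equilibrium. Since $\mu$ is admissible, $\int u_\nu\,d\mu\le\int u_\nu\,d\nu$. By Proposition~\ref{prop:key}(b), we need only show that $\nu$ is concave. Define
\[
h(x)=\sup\Bigl\{\int u_\nu\,d\gamma:\ \gamma\in\sP,\ \overline\gamma\le x\Bigr\},\qquad x\ge0 .
\]
Then $h$ is nondecreasing and $u_\nu\le h\le1$. Taking mixtures of laws $\gamma$ shows that $h$ is concave, and hence continuous on $(0,\infty)$. We will show that $F_\nu=h$ on $(0,\infty)$.

A player who has reached $\nu$ can go on gambling. Fix $\eps>0$. For each integer $k\ge0$, choose $\gamma_k\in\sP$ with $\overline{\gamma_k}\le k\eps$ and $\int u_\nu\,d\gamma_k\ge h(k\eps)-\eps$, and put
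\[
\pi=\sum_{k\ge0}\nu\bigl([k\eps,(k+1)\eps)\bigr)\,\gamma_k .
\]
By Jensen's inequality, $P_{\gamma_k}(z)\ge(z-k\eps)^+\ge(z-x)^+$ whenever $x\ge k\eps$. Hence $P_\pi\ge P_\nu\ge P_\mu$, and $\pi$ is admissible. The equilibrium property gives
\[
\int u_\nu\,d\nu\ \ge\ \int u_\nu\,d\pi\ \ge\ \int h\bigl(\eps\lfloor x/\eps\rfloor\bigr)\,\nu(dx)-\eps .
\]
As $\eps\downarrow0$, the last integrand tends to $h(x)$ for every $x\ge0$. So $\int u_\nu\,d\nu\ge\int h\,d\nu$ by bounded convergence, and therefore
\begin{equation}\label{eq:ae}
u_\nu=h\qquad\nu\text{-almost everywhere.}
\end{equation}

For $x>0$ we have
\[
h(x)=h(x+)\ge u_\nu(x+)=F_\nu(x)=u_\nu(x)+(1-\theta)\nu(\{x\}).
\]
Since $\theta<1$, it follows from \eqref{eq:ae} that $\nu$ has no atoms in $(0,\infty)$. Thus $u_\nu=F_\nu\le h$ on $(0,\infty)$. Suppose that $F_\nu(x)<h(x)$ for some $x>0$. As $F_\nu$ is continuous and $h(x)\le1$, there is $y>x$ with $F_\nu(x)<F_\nu(y)<h(x)$. The interval $(x,y]$ has positive $\nu$-measure, and on it $u_\nu\le F_\nu(y)<h(x)\le h$. This contradicts \eqref{eq:ae}. Hence $F_\nu=h$ on $(0,\infty)$, and by right-continuity at zero $F_\nu$ is concave on $\R^+$.
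\end{proof}

\begin{thebibliography}{99}

\bibitem[Bell and Cover(1980)]{BC}
Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. \textit{Math. Oper. Res.} \textbf{5} 161--166.

\bibitem[Ding et al.(2023)]{Ding}
Ding, B., Feng, Y., Ho, C.-J., Tang, W. and Xu, H. (2023). Competitive information design for Pandora's box. arXiv:2103.03769.

\bibitem[Dworczak and Martini(2019)]{DM}
Dworczak, P. and Martini, G. (2019). The simple economics of optimal persuasion. \textit{J. Polit. Econ.} \textbf{127} 1993--2048.

\bibitem[Dynkin and Yushkevich(1969)]{DY}
Dynkin, E. B. and Yushkevich, A. A. (1969). \textit{Markov Processes: Theorems and Problems}. Plenum, New York.

\bibitem[Feng and Hobson(2015)]{FH15}
Feng, H. and Hobson, D. (2015). Gambling in contests modelled with diffusions. \textit{Decis. Econ. Finance} \textbf{38} 21--37.

\bibitem[Feng and Hobson(2016)]{FH}
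Feng, H. and Hobson, D. (2016). Gambling in contests with random initial law. \textit{Ann. Appl. Probab.} \textbf{26} 186--215. arXiv:1405.7801.

\bibitem[Hwang, Kim and Boleslavsky(2019)]{HKB}
Hwang, I., Kim, K. and Boleslavsky, R. (2019). Competitive advertising and pricing. Working paper.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
Kamenica, E. and Gentzkow, M. (2011). Bayesian persuasion. \textit{Amer. Econ. Rev.} \textbf{101} 2590--2615.

\bibitem[Kim, Krishna and Ryvkin(2025)]{KKR}
Kim, K., Krishna, R. V. and Ryvkin, D. (2025). Choosing your own luck: Strategic risk taking and effort in contests. Working paper.

\bibitem[Kinderlehrer and Stampacchia(1980)]{KS}
Kinderlehrer, D. and Stampacchia, G. (1980). \textit{An Introduction to Variational Inequalities and Their Applications}. Academic Press, New York.

\bibitem[Nutz and Zhang(2021)]{NZ}
Nutz, M. and Zhang, Y. (2021). Reward design in risk-taking contests. arXiv:2102.03417.

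\bibitem[Reny(1999)]{Reny}
Reny, P. J. (1999). On the existence of pure and mixed strategy Nash equilibria in discontinuous games. \textit{Econometrica} \textbf{67} 1029--1056.

\bibitem[Rost(1971)]{Rost}
Rost, H. (1971). The stopping distributions of a Markov process. \textit{Invent. Math.} \textbf{14} 1--16.

\bibitem[Seel and Strack(2013)]{SS}
Seel, C. and Strack, P. (2013). Gambling in contests. \textit{J. Econom. Theory} \textbf{148} 2033--2048.

\bibitem[Tucker(1956)]{T}
Tucker, A. W. (1956). Dual systems of homogeneous linear relations. In \textit{Linear Inequalities and Related Systems}. \textit{Ann. of Math. Stud.} \textbf{38} 3--18. Princeton Univ. Press, Princeton, NJ.

\bibitem[Whitmeyer(2021)]{W21}
Whitmeyer, M. (2021). Submission fees in risk-taking contests. arXiv:2108.13506.

\bibitem[Whitmeyer(2026)]{W26}
Whitmeyer, M. (2026). Distributional competition. arXiv:2601.22112.

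\end{thebibliography}
\end{document}
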